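# Minimal controllability of the nonlinear Turing model on grid graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linearized Turing model on an $m\times n$ grid graph with generic parameters, the minimal number of controlled states is known to be the largest multiplicity $\psi(m,n)$ of a Laplacian eigenvalue. This is $n-1$ when $m=n\ge3$. We determine how far the number falls when the nonlinear reaction terms are kept. Controllability means small-time local controllability at the homogeneous state, by inputs that are small together with any prescribed number of derivatives. We assume that the kinetics $(f,g)$ are smooth and that $\partial_1f$, $\partial_2f$, $\partial_1g$ and $\partial_1^2f$ are nonzero at that state. Then, for almost every pair of diffusion coefficients, the minimal number is exactly $\min\{2,\psi(m,n)\}$ on every grid graph, and is two or three on every cylinder grid graph. Under the same assumptions, on any connected graph, a single input controls the nonlinear model only if it controls the linearization. An example with Schnakenberg kinetics, in which $n-1$ nodes remain necessary, shows that some diffusion coefficients must be excluded.

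## 1 Introduction

In the model of Turing (1952), two chemicals react and diffuse, and their interaction can turn a uniform state into a spatial pattern. It is natural to ask how many external inputs are needed to select the pattern. Li et al. (2023) studied this question after discretizing space and linearizing the reaction. For generic parameters they reduced it to controllability of the graph Laplacian. On grid graphs and cylinder grid graphs, they identified the minimal number of control nodes with the largest multiplicity of a Laplacian eigenvalue. An $n\times n$ grid with $n\ge3$ thus needs $n-1$ nodes. This count is exact for the linearization, but it gives no lower bound for the nonlinear model.

Controllability of linear Laplacian networks has a large literature. Rahmani et al. (2009) found obstructions coming from symmetries and equitable partitions, and Notarstefano and Parlangeli (2013) analyzed grid graphs. Eigenvectors that alternate in sign along a diagonal are also a known obstruction for the discretized heat equation, by an example of Kavian (see Zuazua, 2005).

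Less is known for nonlinear networks. Whalen et al. (2015) examined the effect of symmetry on small motifs. Cuneo and Eckmann (2014) verified Hörmander's bracket condition for classes of polynomial oscillator networks. Angulo et al. (2020) characterized structural accessibility, where the dynamics may be perturbed freely subject to the graph. Zelazo and Faulwasser (2026) showed that a single-input consensus network can be flat at a synchronized state only if its Laplacian pair is controllable. These results do not determine how many inputs give local controllability of a grid of identical reacting cells at its uniform state.

For general systems with an uncontrollable linearization, quadratic terms can act in two ways. They can recover the missing directions, as in the power series method of Coron and Crépeau (2004); see also Coron (2007, Chapter 8). They can also force a one-sided drift, and Beauchard and Marbach (2018) proved that with one smooth small input they never recover a direction in small time. Lemmas 3 and 4 below are versions of these two known principles, proved in the form that we need. The new work is to decide which of them applies to the Turing model, on graphs of every size.

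Our contribution is the following. Fix smooth kinetics for which $\partial_1f$, $\partial_2f$, $\partial_1g$ and $\partial_1^2f$ are nonzero at the equilibrium. Consider small-time local controllability by inputs that are small in any prescribed $C^r$ norm. For almost all diffusion coefficients we prove three statements.

- Two scalar inputs, at a corner and its neighbor, control every grid graph and, more generally, every staircase graph (Theorem 1).
- On any connected graph, one input suffices exactly when it suffices for the Laplacian (Proposition 1). Hence the minimal number on the $m\times n$ grid is $\min\{2,\psi(m,n)\}$ (Theorem 2).
- On every cylinder grid graph the minimal number is two or three, and both values occur (Theorem 3).

Thus the unbounded counts of Li et al. (2023) become absolute constants, and these constants cannot be lowered. The upper bounds use no arithmetic of the spectrum. A mode missed by the linearization must alternate in sign on the first diagonal that meets its support. Rapidly oscillating inputs reach this diagonal with binomial profiles, and a binomial identity shows that their quadratic effect on the mode takes both signs.

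Section 2 sets up the problem. Section 3 treats arbitrary connected graphs, settling the case of one input and giving a combinatorial criterion for several inputs. Section 4 applies these results to grids and cylinder grids.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a finite connected undirected graph with $N$ vertices, adjacency matrix $\Gamma$ and Laplacian matrix $L$. The standard bases of $\mathbf R^N$ and $\mathbf R^2$ are $(e_v)_{v\in\mathcal V}$ and $(E_1,E_2)$. For an eigenvalue $\lambda$ of $L$, the orthogonal projection onto its eigenspace is $P_\lambda$. We put $\mathbf N=\{0,1,2,\dots\}$.

A *staircase graph* is the subgraph of the square lattice induced by a finite nonempty set $\mathcal V\subset\mathbf N^2$ with the following property: if $(i,j)\in\mathcal V$, $0\le i'\le i$ and $0\le j'\le j$, then $(i',j')\in\mathcal V$. The *grid graph* $\mathcal L_{m,n}$ is the case $\mathcal V=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$. For $m\ge3$ and $n\ge2$, the *cylinder grid graph* $\mathcal C_{m,n}$ is obtained by reading the first coordinate modulo $m$.

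The Laplacian of $\mathcal L_{m,n}$ has the eigenvalues and eigenvectors
$$
4-2\cos\frac{\alpha\pi}{m}-2\cos\frac{\beta\pi}{n},\qquad 
(i,j)\mapsto\cos\frac{\alpha(2i+1)\pi}{2m}\cos\frac{\beta(2j+1)\pi}{2n},
\tag{1}
$$
for $0\le\alpha<m$ and $0\le\beta<n$. We denote the largest multiplicity by $\psi(m,n)$. For $m=n\ge2$, the eigenvalue $4$ has multiplicity $n-1$.

We use two classical results. The first is the conical form of the colorful Carathéodory theorem, and the second is a case of the Gagliardo–Nirenberg inequality.

**Lemma 1** (Bárány, 1982). *Suppose that $\eta\in\mathbf R^k$ lies in the convex cone generated by each of the sets $S_1,\dots,S_k\subset\mathbf R^k$. Then $\eta$ is a nonnegative combination of some $s_1\in S_1,\dots,s_k\in S_k$.*

**Lemma 2** (Nirenberg, 1959). *For $T>0$ and $j\in\mathbf N$ there is $C$ such that every $w\in C^\infty([0,T])$ satisfies*
$$
\|w^{(j)}\|_{L^3}^3\le C\,\|w\|_{L^2}^2\,\|w\|_{C^{3j}} .
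$$

### 2.2 Problem formulation

Let $z_v\in\mathbf R^2$ be the deviation of the two concentrations at the vertex $v$ from a homogeneous equilibrium. The kinetics $F=(f,g)^T$ are smooth near $0$, with $F(0)=0$. The diffusion matrix is $D=\operatorname{diag}(\nu_1,\nu_2)$, with $\nu_1,\nu_2>0$. The controlled Turing model is
$$
\dot z=-(L\otimes D)z+\big(F(z_v)\big)_{v\in\mathcal V}+Bu .
\tag{2}
$$
Each column of $B$ has the form $e_x\otimes E_i$, so each scalar input acts on one species at one *control node* $x$. As in Li et al. (2023), we count controlled states, that is, columns of $B$.

Write $F(\xi)=J\xi+H(\xi,\xi)+O(|\xi|^3)$, where $H=(H_1,H_2)^T$ is symmetric and bilinear, and put
$$
J=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad 
h=\begin{bmatrix}h_1\\h_2\end{bmatrix}=H(E_1,E_1).
$$
Then (2) becomes
$$
\dot z=Az+Q(z,z)+O(|z|^3)+Bu,
$$
where $A=I_N\otimes J-L\otimes D$ and $Q(z,z')_v=H(z_v,z'_v)$. The following assumption holds throughout the paper.

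**Assumption 1.** The numbers $a$, $b$, $c$ and $h_1=\frac12\partial_1^2f(0)$ are nonzero.

**Example 1.** Let $Z_1,Z_2$ denote the concentrations themselves, and let $\gamma>0$. The kinetics
$$
f=Z_1^2/Z_2-Z_1,\qquad g=\gamma(Z_1^2-Z_2)
$$
of Gierer and Meinhardt (1972) have $(a,b,c,h_1)=(1,-1,2\gamma,1)$ at the equilibrium $(1,1)$. The kinetics
$$
f=\gamma(a_0-Z_1+Z_1^2Z_2),\qquad g=\gamma(b_0-Z_1^2Z_2)
\tag{3}
$$
of Schnakenberg (1979), with $b_0>a_0>0$, have the equilibrium $(s,b_0/s^2)$, where $s=a_0+b_0$. There
$$
(a,b,c,h_1)=\gamma\big((b_0-a_0)/s,\ s^2,\ -2b_0/s,\ b_0/s^2\big).
$$
Both models satisfy Assumption 1.

**Definition 1.** System (2) is *smoothly locally controllable* (SLC) if, for all $T>0$, $r\in\mathbf N$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $|z^0|,|z^1|<\delta$, some input $u\in C_c^\infty((0,T))$ with $\|u\|_{C^r}\le\varepsilon$ steers $z(0)=z^0$ to $z(T)=z^1$.

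This is smooth small-time local controllability in the sense of Beauchard and Marbach (2026), stated for several inputs and two free endpoints. It implies the usual small-time local controllability with inputs small in $L^\infty$. For linear systems it is equivalent to the Kalman condition.

Let $\kappa(\mathcal G)$ be the least number of columns of a matrix $B$ for which (2) is SLC. Our problem is to determine $\kappa(\mathcal G)$.

## 3 Controllability of the nonlinear Turing model

Let $V$ be the controllable subspace of $(A,B)$. The directions missed by the linearization are described by
$$
\mathcal A=\{p:\mathbf R\to\mathbf R^{2N}\mid \dot p=-A^Tp,\ B^Tp\equiv0\}.
$$
For any fixed $T$, the elements of $\mathcal A$ are the functions $e^{A^T(T-t)}\eta$ with $\eta\in V^\perp$.

A *loop* is a smooth compactly supported solution $(y,u)$ of $\dot y=Ay+Bu$ on $\mathbf R$. Its quadratic effect on $p\in\mathcal A$ is
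$$
q_p(y)=\int_{\mathbf R}p(t)^TQ(y(t),y(t))\,dt .
$$
We begin with a sufficient condition in terms of $q_p$.

**Lemma 3.** *Suppose that for every nonzero $p\in\mathcal A$ and every nonempty open interval there is a loop supported in that interval with $q_p(y)>0$. Then (2) is SLC. Moreover, for small $z^0,z^1$ the input can be chosen with*
$$
\|u\|_{C^r}\le C\,(|z^0|+|z^1|)^{1/2},
\tag{4}
$$
*where $C$ depends on the system, $T$ and $r$.*

**Proof.** Fix $T$. Let $\eta_1,\dots,\eta_k$ be an orthonormal basis of $V^\perp$, possibly empty, and let $\pi$ be the orthogonal projection onto $V^\perp$. For a loop supported in $(0,T)$ put
$$
\Phi(y)=\int_0^Te^{A(T-t)}Q(y,y)\,dt .
$$
For an open interval $I\subset(0,T)$, let $S_I$ be the set of vectors $\pi\Phi(y)$ over all loops supported in $I$. This set is closed under multiplication by nonnegative numbers. We have $\eta^T\Phi(y)=q_p(y)$ for $p=e^{A^T(T-t)}\eta$. By hypothesis, $S_I$ therefore lies in no closed half-space of $V^\perp$ through the origin, so it generates $V^\perp$ as a convex cone.

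Take $2k^2$ disjoint open intervals in $(0,T)$ and assign $k$ of them to each of the vectors $\pm\eta_j$. The map $\Phi$ is additive on loops with disjoint supports. Lemma 1 thus gives loops $(y_j^\pm,u_j^\pm)$ with pairwise disjoint supports and $\pi\Phi(y_j^\pm)=\pm\eta_j$.

For $\xi\in\mathbf R^{2N}$ define the loop
$$
(y_\xi,u_\xi)=\sum_{j=1}^k\sum_{\pm}\max\{\pm\eta_j^T\xi,0\}^{1/2}\,(y_j^{\pm},u_j^{\pm}).
$$
It depends continuously on $\xi$, and $\xi-\Phi(y_\xi)\in V$. Since $C_c^\infty$ is dense in $L^2$, there is a linear map $\Lambda$ from $V$ to inputs in $C_c^\infty((0,T))$ such that $\int_0^Te^{A(T-t)}B(\Lambda \zeta)(t)\,dt=\zeta$ for all $\zeta\in V$. We apply to (2) the input
$$
u=u_\xi+\Lambda(\xi-\Phi(y_\xi)).
$$

Let $\rho=|z^0|+2|z^1-e^{AT}z^0|$ be small, and let $|\xi|\le\rho$. Then $y_\xi$ and $\|u\|_{C^r}$ are $O(\rho^{1/2})$. The solution of
$$
\dot{\bar y}=A\bar y+Q(y_\xi,y_\xi)+B\Lambda(\xi-\Phi(y_\xi)),\qquad \bar y(0)=z^0,
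$$
is $O(\rho)$ and satisfies $\bar y(T)=e^{AT}z^0+\xi$. The sum $y_\xi+\bar y$ solves (2) up to an error $O(\rho^{3/2})$. By Gronwall's inequality, the solution of (2) starting from $z^0$ satisfies
$$
z(T)=e^{AT}z^0+\xi+O(\rho^{3/2}).
$$
For small $\rho$, the continuous map $\xi\mapsto\xi+z^1-z(T)$ therefore sends the ball $|\xi|\le\rho$ into itself. It has a fixed point by Brouwer's theorem, and at this point $z(T)=z^1$. ∎

With one input, a nonzero quadratic effect is an obstruction. The next lemma and the method of its proof are due to Beauchard and Marbach (2018).

**Lemma 4.** *Let $B$ have one column. If $q_p(y)\ne0$ for some $p\in\mathcal A$ and some loop, then (2) is not SLC.*

**Proof.** Put $n_0=\dim V$. By the controller canonical form, there are linear coordinates on $V$ in which every smooth $V$-valued solution of $\dot y=Ay+Bu$ reads $(w,\dot w,\dots,w^{(n_0-1)})$. Here $\chi_V(d/dt)w=u$, where $\chi_V$ is the characteristic polynomial of $A|_V$. Repeated integration by parts gives an identity
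$$
p^TQ(y,y)=\sum_{j<n_0}\beta_j(t)\,(w^{(j)})^2+\frac d{dt}R_t(y).
\tag{5}
$$
The smooth functions $\beta_j$ and the smooth family of quadratic forms $R_t$ do not depend on $w$.

By hypothesis some $\beta_j$ is not identically zero. Let $k$ be the largest such index. After replacing $p$ by $\pm p(\cdot+t_0)$, we may assume that $\beta_k(0)>0$. If $y(0)=0$, then $\|w^{(j)}\|_{L^2(0,T)}\le T\|w^{(j+1)}\|_{L^2(0,T)}$ for $j<k$. We can therefore fix a small $T>0$ and $c_0>0$ such that
$$
\int_0^T\sum_j\beta_j\,(w^{(j)})^2\,dt\ge c_0\|w\|_{L^2}^2
\tag{6}
$$
whenever $y(0)=0$.

Let $u$ be small. Let $z$ and $y$ solve (2) and its linearization, both starting from $0$, and put $I_3=\int_0^T|y|^3dt$. The inequalities of Gronwall and Hölder give
$$
\|z-y\|_{L^\infty}\le C\int_0^T|y|^2dt\le CI_3^{2/3},\qquad \int_0^T|y|\,dt\le CI_3^{1/3}.
$$
Since $\frac d{dt}(p^Tz)=p^TQ(z,z)+O(|z|^3)$, it follows that
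$$
p(T)^Tz(T)=\int_0^Tp^TQ(y,y)\,dt+O(I_3).
\tag{7}
$$

Suppose that $z(T)=-\delta p(T)$ with $\delta>0$. This vector lies in $V^\perp$ and $y(T)\in V$, so
$$
|y(T)|^2\le|y(T)-z(T)|^2\le CI_3^{4/3}.
$$
Now (5)–(7) give $-\delta|p(T)|^2\ge c_0\|w\|_{L^2}^2-CI_3$. By Lemma 2 and the differential equation for $w$,
$$
I_3\le C\|w\|_{C^{3n_0}}\|w\|^2_{L^2}\le C\|u\|_{C^{2n_0}}\|w\|_{L^2}^2 .
$$
If $\|u\|_{C^{2n_0}}$ is below a fixed threshold, we obtain $-\delta|p(T)|^2\ge0$, which is false. Such inputs therefore reach none of the states $-\delta p(T)$. ∎

We now use the structure of the Turing model. Put $M_\lambda=J-\lambda D$ and consider two conditions.

**(C1)** If $\lambda\ne\lambda'$ are eigenvalues of $L$, then $M_\lambda$ and $M_{\lambda'}$ have no common eigenvalue.

**(C2)** If $\lambda\neq0$ is an eigenvalue of $L$, then $h$ and $M_\lambda h$ are linearly independent.

Condition (C1) is one of the genericity conditions of Li et al. (2023).

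**Lemma 5.** *For almost every $(\nu_1,\nu_2)$, conditions (C1) and (C2) hold on every graph.*

**Proof.** There are countably many graphs, so we may fix $\lambda$ and $\lambda'$. The resultant of the characteristic polynomials of $M_\lambda$ and $M_{\lambda'}$ is a polynomial in $(\nu_1,\nu_2)$. It is nonzero when $\nu_1=\nu_2$ is large. Next,
$$
\det[h,M_\lambda h]=\det[h,Jh]-\lambda(\nu_2-\nu_1)h_1h_2 .
$$
For $\lambda\ne0$, this polynomial is nonconstant if $h_2\neq0$, and equals $ch_1^2\ne0$ if $h_2=0$. The zero set of a nonzero polynomial has measure zero. ∎

For $p\in\mathcal A$ write $p=\sum_\lambda p^\lambda$, where $p^\lambda=(P_\lambda\otimes I_2)p$.

**Lemma 6.** *Assume (C1), and let $p\in\mathcal A$, $v\in\mathcal V$ and $\xi\in\mathbf R^2$. If $\xi^Tp_v\equiv0$ and the vectors $\xi,M_\lambda\xi$ are independent, then $p^\lambda_v\equiv0$. In particular, every $p^\lambda$ vanishes at every control node. Hence $\mathcal A=\{0\}$ if no eigenvector of $L$ vanishes at all the control nodes.*

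**Proof.** We have $\dot p_v^\lambda=-M_\lambda^Tp_v^\lambda$. By (C1), the exponential polynomials $\xi^Tp_v^\lambda$ have disjoint sets of exponents for different $\lambda$. Their sum is zero, so each is zero. Differentiation gives $(M_\lambda\xi)^Tp_v^\lambda\equiv0$, which proves the first claim. It applies to $\xi=E_1$ and $\xi=E_2$ because $bc\ne0$. Finally, each of the two species components of $p^\lambda(t)$ lies in the $\lambda$-eigenspace of $L$. ∎

The first main step is that the nonlinearity brings no gain when there is only one input.

**Proposition 1.** *Under Assumption 1, the following holds for almost every $(\nu_1,\nu_2)$. For every connected graph, every vertex $x$ and $i\in\{1,2\}$, system (2) with $B=e_x\otimes E_i$ is SLC if and only if $(L,e_x)$ is controllable.*

**Proof.** By countability we may fix the graph, $x$ and $i$. If $(L,e_x)$ is controllable, no eigenvector of $L$ vanishes at $x$, and Lemmas 5, 6 and 3 apply.

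Suppose that $(L,e_x)$ is uncontrollable. Its controllable subspace $W\ne\mathbf R^N$ is spanned by the vectors $\zeta^\alpha=P_\alpha e_x$, where $\alpha$ runs over the eigenvalues of $L$. The vector $\zeta^0$ is constant and nonzero.

If $W$ is closed under entrywise products, it consists of the functions that are constant on the cells of a partition of $\mathcal V$. Then $W\otimes\mathbf R^2$ is a proper invariant subspace of (2), so (2) is not SLC.

Otherwise there is an eigenvector $\phi\in W^\perp$ of $L$, with eigenvalue $\lambda>0$, for which the numbers
$$
K_{\alpha\beta}=\sum_v\phi_v\zeta^\alpha_v\zeta^\beta_v
$$
are not all zero. Since $\phi\perp W$ and $\sum_\beta\zeta^\beta=e_x$, we have $\phi_x=0$ and
$$
K_{\alpha0}=K_{0\beta}=0,\qquad \sum_\beta K_{\alpha\beta}=0 .
\tag{8}
$$

For $\ell\in\mathbf R^2$, the function $p=\phi\otimes e^{-M_\lambda^Tt}\ell$ belongs to $\mathcal A$. Put $Y(\sigma)=\operatorname{adj}(\sigma I-A)B$ and $\chi(\sigma)=\det(\sigma I-A)$. For real $w\in C_c^\infty(\mathbf R)$, the pair $y=Y(d/dt)w$, $u=\chi(d/dt)w$ is a loop. With $\ell$ and $w$ fixed, $q_p(y)$ is real analytic in $(\nu_1,\nu_2)$. If it is not identically zero for some $\ell$ and $w$, then it is nonzero almost everywhere, and Lemma 4 completes the proof. We assume that it vanishes for all $\ell,w,\nu_1,\nu_2$ and derive a contradiction.

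*Step 1: a frequency identity.* Suppose that $M_\lambda^T\ell=s\ell$ with $s$ real, and take $w=e^{st/2}\tilde w$. Extend $Q$ bilinearly to complex vectors and put
$$
\Pi(\sigma)=(\phi\otimes\ell)^TQ\big(Y(\sigma),Y(s-\sigma)\big).
$$
With $\mathcal F$ denoting the Fourier transform, Plancherel's theorem gives
$$
\int_{\mathbf R}\Pi(s/2+\mathrm i\omega)\,|\mathcal F\tilde w(\omega)|^2\,d\omega=0 .
$$
The polynomial $\Pi(s/2+\mathrm i\omega)$ is even in $\omega$, because $Q$ is symmetric. Applying the last identity to all dilates of one nonzero $\tilde w$ shows that all its coefficients vanish. We also have
$$
Y(\sigma)/\chi(\sigma)=\sum_\alpha\zeta^\alpha\otimes(\sigma I-M_\alpha)^{-1}E_i .
$$
Together with (8), this gives an identity of rational functions of $\sigma$:
$$
\sum_{\alpha,\beta>0}K_{\alpha\beta}\,\ell^TH\big((\sigma I-M_\alpha)^{-1}E_i,\ ((s-\sigma)I-M_\beta)^{-1}E_i\big)=0 .
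\tag{9}
$$

*Step 2: the limit $\nu_2\to\infty$.* Fix $\nu_1$. For large $\nu_2$, the characteristic equation $(s-a+\nu_1\lambda)(s-d+\nu_2\lambda)=bc$ has a real root $s\to a-\nu_1\lambda$. A corresponding eigenvector of $M_\lambda^T$ is
$$
\ell=\big(1,\ b/(s-d+\nu_2\lambda)\big)^T\to E_1 .
$$
For $\alpha>0$, the formula for the inverse of a $2\times2$ matrix gives
$$
\nu_2^{\,i-1}(\sigma I-M_\alpha)^{-1}E_i\ \to\ \mu_\alpha\Big(\frac{E_1}{\sigma-a+\nu_1\alpha}+\tau E_2\Big),
$$
locally uniformly in $\sigma\ne a-\nu_1\alpha$. Here $(\mu_\alpha,\tau)=(1,0)$ if $i=1$, and $(\mu_\alpha,\tau)=(b/\alpha,1/b)$ if $i=2$. Thus (9) yields
$$
\sum_{\alpha,\beta>0}K_{\alpha\beta}\,\mu_\alpha\mu_\beta\,
H_1\Big(\frac{E_1}{\sigma-a+\nu_1\alpha}+\tau E_2,\ \frac{E_1}{\nu_1(\beta-\lambda)-\sigma}+\tau E_2\Big)=0 .
$$

*Step 3: residues.* Fix $\alpha>0$. Since $a\neq0$, for all but finitely many $\nu_1$ the point $\sigma=a-\nu_1\alpha$ is not a pole of the second argument in any term. The residue at this point gives
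$$
\sum_{\beta>0}K_{\alpha\beta}\,\mu_\beta\Big(\frac{h_1}{\nu_1(\alpha+\beta-\lambda)-a}+\tau H_1(E_1,E_2)\Big)=0 .
$$
This is an identity of rational functions of $\nu_1$. The terms with $\beta\ne\lambda-\alpha$ have poles at the distinct points $a/(\alpha+\beta-\lambda)$. Since $h_1\mu_\beta\neq0$, we get $K_{\alpha\beta}=0$ for all these $\beta$. At most one value of $\beta$ remains, and (8) gives $K_{\alpha\beta}=0$ for it too. Hence all $K_{\alpha\beta}$ vanish, a contradiction. ∎

For several inputs we reduce the hypothesis of Lemma 3 to a property of the graph alone. Call $\phi\in\mathbf R^N$ *balanced* if
$$
\phi_v=0\quad\Longrightarrow\quad\sum_{v'\sim v}\phi_{v'}=0 .
$$

**Proposition 2.** *Assume (C1) and (C2). Let the first species be controlled on a nonempty set $X\subset\mathcal V$. Suppose that for every nonzero balanced $\phi$ vanishing on $X$ there are integers $0\le k_x\le\operatorname{dist}(x,\operatorname{supp}\phi)$ and real numbers $\alpha_x$, $x\in X$, such that*
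$$
\sum_v\phi_v\theta_v^2>0,\qquad\text{where }\ \theta=\sum_{x\in X}\alpha_x\Gamma^{k_x}e_x .
\tag{10}
$$
*Then (2) is SLC and (4) holds.*

**Proof.** Fix a nonzero $p\in\mathcal A$ and a nonempty open interval $I$. Put
$$
\phi_v(t)=h^Tp_v(t),\qquad \mathcal Z=\{v\mid\phi_v\equiv0\}.
$$
The component $p^0$ is constant over the vertices and vanishes on $X$ by Lemma 6, so $p^0\equiv0$. By (C2) and Lemma 6, every $p^\lambda$ then vanishes on $\mathcal Z$. Hence $p$ vanishes on $\mathcal Z$, and $X\subset\mathcal Z\ne\mathcal V$. For $v\in\mathcal Z$ we also have
$$
(L\phi(t))_v=\sum_\lambda\lambda\,h^Tp_v^\lambda(t)=0 .
$$
By analyticity there is $t_0\in I$ at which the zero set of $\phi(t_0)$ is exactly $\mathcal Z$. Thus $\phi(t_0)$ is nonzero, is balanced, and vanishes on $X$. Take $k_x$, $\alpha_x$ and $\theta$ as in (10) for this vector.

With $\chi(\sigma)=\det(\sigma I-A)$, define polynomial vectors $U$ and $Y$ by
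$$
U_x(\sigma)=\alpha_x\nu_1^{-k_x}\sigma^{k_x+1}\chi(\sigma),\qquad Y(\sigma)=(\sigma I-A)^{-1}BU(\sigma).
$$
Let $v\notin\mathcal Z$, so that $\operatorname{dist}(v,x)\ge k_x$ for all $x\in X$. The matrix $A$ is the sum of $\Gamma\otimes D$ and a block diagonal matrix. Hence the block of $A^j(e_x\otimes E_1)$ at $v$ vanishes for $j<k_x$, and equals $\nu_1^{k_x}(\Gamma^{k_x})_{vx}E_1$ for $j=k_x$. Expanding the resolvent at infinity, we find
$$
Y_v(\sigma)=\theta_v\,\sigma^{2N}E_1+\text{terms of lower degree}\qquad(v\notin\mathcal Z).
$$

Choose a nonzero $\varrho\in C_c^\infty(I)$ supported so close to $t_0$ that $\sum_v\phi_v(t)\theta_v^2>0$ on its support. Put $w=\omega^{-2N}\varrho(t)\cos\omega t$. Then $y=Y(d/dt)w$, $u=U(d/dt)w$ is a loop supported in $I$, and
$$
y_v=(-1)^N\theta_v\,\varrho(t)\cos(\omega t)\,E_1+O(1/\omega)\qquad(v\notin\mathcal Z).
$$
The vertices of $\mathcal Z$ do not contribute to $q_p(y)$. Therefore
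$$
\lim_{\omega\to\infty}q_p(y)=\frac12\int\varrho(t)^2\sum_v\phi_v(t)\theta_v^2\,dt>0 .
$$
Fixing a large $\omega$ verifies the hypothesis of Lemma 3. ∎

## 4 The minimal number of controlled states

### 4.1 Controllability of system (2) on grid graphs

The verification of (10) rests on the following identity. A binomial coefficient is zero when its lower index is out of range.

**Lemma 7.** *For $k\ge2$, the quadratic form*
$$
\Theta_k(\xi,\eta)=\sum_{j=0}^k(-1)^j\left[\xi\binom{k-1}{j}+\eta\binom{k-1}{j-1}\right]^2
$$
*is nonzero and has trace zero. In particular, it takes both signs.*

**Proof.** Let $s_l$ be the coefficient of $t^l$ in $(1-t)^{k-1}(1+t)^{k-1}=(1-t^2)^{k-1}$. By the symmetry of binomial coefficients,
$$
\sum_j(-1)^j\binom{k-1}j^2=s_{k-1},\qquad \sum_j(-1)^j\binom{k-1}j\binom{k-1}{j-1}=s_k .
$$
Shifting $j$ by one changes the sign of the first sum. Hence
$$
\Theta_k(\xi,\eta)=s_{k-1}(\xi^2-\eta^2)+2s_k\,\xi\eta .
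$$
One of $k-1$ and $k$ is even, and both are at most $2k-2$. So one of $s_{k-1}$ and $s_k$ is nonzero. ∎

**Theorem 1.** *Let $\mathcal G$ be a staircase graph containing $(0,1)$, and suppose that Assumption 1, (C1) and (C2) hold. If the first species is controlled at $(0,0)$ and $(0,1)$, then (2) is SLC and (4) holds.*

**Proof.** Let $\phi\ne0$ be balanced and vanish at the two control nodes. Extend it by zero to $\mathbf N^2$, and let $k$ be the least value of $i+j$ on its support. Balance at $(0,0)$ gives $\phi_{(1,0)}=0$, so $k\ge2$.

We claim that
$$
\phi_{(i+1,j)}+\phi_{(i,j+1)}=0\qquad\text{whenever } (i,j)\in\mathbf N^2,\ i+j=k-1 .
$$
If $(i,j)\in\mathcal V$, this is the balance condition at $(i,j)$, since $\phi$ vanishes at its other neighbors. If $(i,j)\notin\mathcal V$, both terms are zero by the staircase property. It follows that
$$
\phi_{(k-j,j)}=(-1)^j\gamma\qquad(0\le j\le k)
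$$
for some $\gamma\ne0$. In particular, $\mathcal V$ contains the whole triangle $i+j\le k$.

The two control nodes are at distances $k$ and $k-1$ from $\operatorname{supp}\phi$. For real $\xi,\eta$ put
$$
\theta=\xi\,\Gamma^ke_{(0,0)}+(\eta-\xi)\Gamma^{k-1}e_{(0,1)}=\Gamma^{k-1}\big(\xi e_{(1,0)}+\eta e_{(0,1)}\big).
$$
This vector vanishes where $i+j>k$. Counting shortest lattice paths gives
$$
\theta_{(k-j,j)}=\xi\binom{k-1}j+\eta\binom{k-1}{j-1}.
$$
Hence $\sum_v\phi_v\theta_v^2=\gamma\,\Theta_k(\xi,\eta)$. By Lemma 7 this is positive for some $\xi,\eta$, and Proposition 2 applies. ∎

Together with Proposition 1, this gives the exact count.

**Theorem 2.** *Under Assumption 1, for almost every $(\nu_1,\nu_2)\in(0,\infty)^2$,*
$$
\kappa(\mathcal L_{m,n})=\min\{2,\psi(m,n)\}\qquad\text{for all }m,n\ge1 .
$$

**Proof.** Take $(\nu_1,\nu_2)$ outside the null sets of Lemma 5 and Proposition 1. At least one input is always needed.

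If $\psi(m,n)=1$, every eigenvector of $L$ is a multiple of one in (1), and so is nonzero at $(0,0)$. Then $(L,e_{(0,0)})$ is controllable, and one input suffices by Proposition 1.

If $\psi(m,n)\ge2$, then $m,n\ge2$, and two inputs suffice by Theorem 1. At every vertex $x$ some eigenvector vanishes, so no pair $(L,e_x)$ is controllable. By Proposition 1, one input does not suffice, whichever species it acts on. ∎

**Remark 1.** The exponent $1/2$ in (4) cannot be increased when fewer than $\psi(m,n)$ nodes are controlled. In that case some eigenvector $\phi$, with eigenvalue $\lambda$, vanishes at all control nodes. Then $p=\phi\otimes e^{-M_\lambda^Tt}E_1$ lies in $\mathcal A$. Starting from $z(0)=0$, we have $p(T)^Tz(T)=O(\|u\|_{L^\infty}^2)$. Reaching $\delta p(T)$ therefore requires an input of size at least a constant times $\delta^{1/2}$.

The next example shows that "almost every" cannot be replaced by "every" in Theorem 2.

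**Example 2.** Take the kinetics (3) on $\mathcal L_{n,n}$, $n\ge4$, with $\gamma=4(\nu_2-\nu_1)>0$. In deviation variables, $f(z_v)+g(z_v)=-\gamma z_{v,1}$. If fewer than $n-1$ nodes are controlled, some eigenvector $\phi$ with eigenvalue $4$ vanishes at all of them. For every input,
$$
\frac d{dt}\sum_v\phi_v(z_{v,1}+z_{v,2})=-4\nu_2\sum_v\phi_v(z_{v,1}+z_{v,2}).
$$
Trajectories starting from $0$ therefore stay in a hyperplane, however large the inputs are. Thus at least $n-1$ nodes are necessary, although Assumption 1 holds. Condition (C2) fails here at $\lambda=4$.

### 4.2 Controllability of system (2) on cylinder grid graphs

A cylinder has no corner, so the support of a balanced function can first be met on two diagonals at once. One more input handles both.

**Theorem 3.** *Suppose that Assumption 1, (C1) and (C2) hold on $\mathcal C_{m,n}$. If the first species is controlled at $(-1,0)$, $(0,0)$ and $(1,0)$, then (2) is SLC and (4) holds. Under Assumption 1, for almost every $(\nu_1,\nu_2)$,*
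$$
2\le\kappa(\mathcal C_{m,n})\le3\qquad\text{for all }m\ge3,\ n\ge2,
$$
*with $\kappa(\mathcal C_{3,2})=2$ and $\kappa(\mathcal C_{4,2})=3$.*

**Proof.** Let $\phi\ne0$ be balanced and vanish at the three control nodes. Let $k$ be the distance from $(0,0)$ to its support. Balance at $(0,0)$ gives $k\ge2$.

A balanced function that vanishes on the ring $j=0$ vanishes on each subsequent ring. Likewise, one that vanishes on the columns $i=0$ and $i=1$ vanishes on every column. Since $\phi\neq0$, these two facts give $2k\le m$ and $k\le n$.

Balance at the vertices $(\pm(k-1-j),j)$, $0\le j\le k-2$, gives numbers $\gamma_+,\gamma_-$ with
$$
\phi_{(\pm(k-j),j)}=(-1)^j\gamma_\pm\qquad(0\le j\le k-1).
$$
Balance at $(0,k-1)$ gives $\phi_{(0,k)}=(-1)^k(\gamma_++\gamma_-)$. If $k=n$, the vertex $(0,k)$ is absent and the left side is read as zero. We have now listed all vertices at distance $k$, so $(\gamma_+,\gamma_-)\neq(0,0)$. If $2k=m$, the vertices $(k,0)$ and $(-k,0)$ coincide and $\gamma_+=\gamma_-$.

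The nodes $(\pm1,0)$ are at distance at least $k-1$ from $\operatorname{supp}\phi$. So in (10) we may take
$$
\begin{aligned}
\theta&=\eta\,\Gamma^ke_{(0,0)}+\sum_\pm(\xi_\pm-\eta)\Gamma^{k-1}e_{(\pm1,0)}\\
&=\Gamma^{k-1}\big(\xi_+e_{(1,0)}+\xi_-e_{(-1,0)}+\eta e_{(0,1)}\big).
\end{aligned}
$$
This vector vanishes at distance greater than $k$ from $(0,0)$. Counting shortest paths gives
$$
\theta_{(\pm(k-j),j)}=\xi_\pm\binom{k-1}j+\eta\binom{k-1}{j-1}
$$
at the vertices at distance $k$, except that $\theta_{(k,0)}=\xi_++\xi_-$ when $2k=m$. Hence
$$
\sum_v\phi_v\theta_v^2=\gamma_+\Theta_k(\xi_+,\eta)+\gamma_-\Theta_k(\xi_-,\eta)+
\begin{cases}2\gamma_+\xi_+\xi_-,&2k=m,\\0,&2k<m.\end{cases}
$$
By Lemma 7, this quadratic form in $(\xi_+,\xi_-,\eta)$ has trace zero. If $\gamma_\pm\ne0$, the coefficient of $\xi_\pm^2$ or of $\xi_\pm\eta$ is nonzero. The form therefore takes a positive value, and Proposition 2 proves the first claim. With Lemma 5, this gives the upper bound.

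If a nontrivial automorphism fixes all control nodes, it fixes every trajectory starting from $0$, and (2) is not SLC. This is the symmetry obstruction of Rahmani et al. (2009). Every vertex of $\mathcal C_{m,n}$ is fixed by a reflection, so $\kappa(\mathcal C_{m,n})\ge2$.

The graph $\mathcal C_{4,2}$ is the cube $\{0,1\}^3$. Given two vertices, we may assume that the first is $(0,0,0)$. The second has two equal coordinates, and exchanging these coordinates fixes both vertices. Hence $\kappa(\mathcal C_{4,2})=3$.

On $\mathcal C_{3,2}$, every eigenvector is the product of an eigenvector of the triangle and $(1,\pm1)^T$. None vanishes at both $(0,0)$ and $(1,0)$. Lemmas 6 and 3 give $\kappa(\mathcal C_{3,2})=2$. ∎

## 5 Concluding remarks

Under Assumption 1 and for almost all diffusion coefficients, the growth of the minimal number of controlled states with the size of the grid is caused by linearization. For smooth local controllability of the nonlinear model, the number is $\min\{2,\psi(m,n)\}$ on grid graphs and at most three on cylinder grid graphs. The price of using fewer nodes than the linear theory requires is that the input size scales as the square root of the displacement.

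The results are local, and their constants depend on the graph. The lower bound of Proposition 1 uses smallness of derivatives of the input, so it leaves open whether one input that is small only in $L^\infty$ can suffice. We have also not determined which cylinder grid graphs need the third input.

## References

Angulo, M. T., Aparicio, A., and Moog, C. H. (2020). Structural accessibility and structural observability of nonlinear networked systems. *IEEE Transactions on Network Science and Engineering*, 7(3):1656–1666.

Bárány, I. (1982). A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152.

Beauchard, K. and Marbach, F. (2018). Quadratic obstructions to small-time local controllability for scalar-input systems. *Journal of Differential Equations*, 264(5):3704–3774.

Beauchard, K. and Marbach, F. (2026). Some quartic control results for scalar-input systems. arXiv:2608.28582.

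Coron, J.-M. (2007). *Control and Nonlinearity*. American Mathematical Society, Providence.

Coron, J.-M. and Crépeau, E. (2004). Exact boundary controllability of a nonlinear KdV equation with critical lengths. *Journal of the European Mathematical Society*, 6(3):367–398.

Cuneo, N. and Eckmann, J.-P. (2014). Controlling general polynomial networks. *Communications in Mathematical Physics*, 328(3):1255–1274.

Gierer, A. and Meinhardt, H. (1972). A theory of biological pattern formation. *Kybernetik*, 12:30–39.

Li, T., Zhang, R., Liu, Z., Zou, Z., and Hu, X. (2023). Controllability of networked multiagent systems based on linearized Turing's model. arXiv:2310.17363.

Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162.

Notarstefano, G. and Parlangeli, G. (2013). Controllability and observability of grid graphs via reduction and symmetries. *IEEE Transactions on Automatic Control*, 58(7):1719–1731.

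Rahmani, A., Ji, M., Mesbahi, M., and Egerstedt, M. (2009). Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM Journal on Control and Optimization*, 48(1):162–186.

Schnakenberg, J. (1979). Simple chemical reaction systems with limit cycle behaviour. *Journal of Theoretical Biology*, 81(3):389–400.

Turing, A. (1952). The chemical basis of morphogenesis. *Philosophical Transactions of the Royal Society of London, Series B*, 237(641):37–72.

Whalen, A. J., Brennan, S. N., Sauer, T. D., and Schiff, S. J. (2015). Observability and controllability of nonlinear networks: The role of symmetry. *Physical Review X*, 5:011005.

Zelazo, D. and Faulwasser, T. (2026). Differential flatness of nonlinear consensus networks: A graph-theoretic perspective. arXiv:2611.12562.

Zuazua, E. (2005). Propagation, observation, and control of waves approximated by finite difference methods. *SIAM Review*, 47(2):197–243.
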